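\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\bs}{\boldsymbol}

\begin{document}
\title{A Short Analysis of Binary Search Double Greedy for Non-monotone DR-submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Analysis of Binary Search Double Greedy}
\institute{}
\maketitle

\begin{abstract}
We consider the maximization of a non-negative DR-submodular function of $n$ integer variables, each between $0$ and $B$. The main theorem of Gu, Gao, Huang and Wu states that their binary search double greedy algorithm is a randomized $1/2$-approximation with running time $O(n\log B)$. We give a short, self-contained proof, after correcting an index offset in the printed pseudocode. Earlier analyses follow a projected optimal solution, or first encode the problem as a set function. We follow one number instead, the maximum of the objective over the current box. Each iteration chooses between two boxes that cover the current one and are translates of each other, and diminishing returns compares their maxima directly.
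\end{abstract}

\section{Introduction}

Many allocation problems ask how many units of each resource to use when every further unit is worth less than the one before. DR-submodular functions on the integer lattice \cite{sy15} model this situation. If the units also have a price, as advertisements in a social network do, the objective need not be monotone.

For such objectives, Gu, Gao, Huang and Wu \cite{gu} propose a variant of the double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz \cite{bfns}. It keeps two vectors $\bs x\le\bs y$ and halves the gap in one coordinate at each iteration. Their analysis follows the projection $(\bs{opt}\lor\bs x)\land\bs y$ of an optimal solution. A step of length $\sigma$ can move this projection by any distance from $0$ to $\sigma$, while the algorithm has only measured the effect of moving by exactly $\sigma$. This mismatch leads to auxiliary lemmas on partial steps and to two levels of cases.

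The mismatch disappears if we follow the best value remaining in the box $[\bs x,\bs y]$. The two boxes that the algorithm may keep differ by a translation of length exactly $\sigma$. Hence the two marginal gains that it has measured bound the difference of their maxima, one from above and one from below.

This paper contributes the following.
\begin{itemize}
\item We prove the main theorem of \cite{gu} from one inequality about translating a box. The proof uses no projected optimum, no partial steps and no reduction to set functions, and it invokes no earlier result.
\item The same inequality handles the clipping steps that end each coordinate. Thus the proof covers the algorithm of \cite{gu} itself, and not only the existence of an algorithm with its guarantees.
\item We show that the clipping thresholds printed in \cite{gu} are off by one, and that the theorem needs this offset to be corrected.
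\end{itemize}

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 recalls the motivating application. Section 5 contains the algorithm and the proof, and depends only on Section 3. Section 6 concludes.

\section{Related Work}

For non-negative submodular set functions, Feige et al.\ \cite{fmv} show that any fixed ratio above $1/2$ needs exponentially many value queries. Buchbinder et al.\ \cite{bfns} attain $1/2$ by randomized double greedy. Two ingredients of our proof are theirs: charging twice the loss in the optimum to the gains of the two maintained solutions, and the scalar inequality that closes Lemma~\ref{lem:loop}. The form of that inequality with a maximum appears in the account of their argument in \cite[Section 3]{en27}.

On the integer lattice, double greedy with unit steps gives $1/2$ in pseudopolynomial time \cite{gp,sy17}. Soma and Yoshida \cite{sy17} obtain $1/(2+\epsilon)$ in roughly $O(\frac n\epsilon\log^2B)$ time. For continuous boxes, Bian et al.\ \cite{bbk} and Niazadeh et al.\ \cite{nrw} obtain $1/2$ up to an additive error. These analyses all build on the projected optimum of \cite{bfns}.

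The closest work, and the simplest earlier route we know to ratio $1/2$ in $O(n\log B)$ time, is that of Ene and Nguyen \cite[Theorem 5]{en16}. They split each bound into $O(\log B)$ parts whose subset sums give every smaller integer. They then define a set function on the parts, prove it submodular, and apply the theorem of \cite{bfns}, which carries the approximation argument. The while loop of \cite{gu} can be viewed as double greedy on an encoding of this kind, although the clipping steps are not part of it. In our proof the encoding is replaced by the observation that two halves of an interval cover it, and the analysis of \cite{bfns} is the special case $\bs B=\bs 1$ rather than a prerequisite. We have not found the argument through maxima of translated boxes in the literature.

\section{Preliminaries}

Let $E$ be a set of $n$ coordinates, let $\bs B\in\mathbb Z_+^E$, and let $B\ge2$ be an upper bound on the entries of $\bs B$. For integer vectors $\bs x\le\bs y$, the \emph{box} $[\bs x,\bs y]$ is the set of integer vectors $\bs w$ with $\bs x\le\bs w\le\bs y$. We write $\bs\chi_e$ for the unit vector of coordinate $e$, and $f(\bs s|\bs x)=f(\bs x+\bs s)-f(\bs x)$.

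A function $f:[\bs0,\bs B]\to\mathbb R$ is \emph{DR-submodular} if $f(\bs\chi_e|\bs x)\ge f(\bs\chi_e|\bs y)$ whenever $\bs0\le\bs x\le\bs y\le\bs B-\bs\chi_e$. Summing over $k\ge0$ consecutive unit steps gives
\begin{equation}\label{eq:dr}
f(k\bs\chi_e|\bs x)\ge f(k\bs\chi_e|\bs y)
\qquad\text{whenever }\bs0\le\bs x\le\bs y\le\bs B-k\bs\chi_e .
\end{equation}

The problem is to maximize $f$ over $[\bs0,\bs B]$, and $\bs{opt}$ denotes an optimal solution. The function is given by a value oracle. An oracle call, an arithmetic operation and a biased coin flip each take unit time.

\section{Profit Maximization Problem}

The application in \cite{gu} uses the bipartite model of \cite{agt}, with channels $S$ and customers $T$. Customer $t$ follows the channels in $\Gamma(t)$. Channel $s$ can run up to $\bs c(s)$ advertisements at cost $\delta_s$ each. Its $i$th advertisement activates each follower independently with probability $p_s^i$, where $p_s^1\ge p_s^2\ge\cdots$. Under a strategy $\bs m\in[\bs0,\bs c]$, the probability that $t$ stays inactive and the expected profit are
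\[
r_t(\bs m)=\prod_{s\in\Gamma(t)}\prod_{i=1}^{\bs m(s)}(1-p_s^i),
\qquad
f(\bs m)=\sum_{t\in T}\bigl(1-r_t(\bs m)\bigr)-\sum_{s\in S}\delta_s\,\bs m(s).
\]
We recall why this fits the setting of Section 3.

\begin{theorem}[Gu et al.\ \cite{gu}]
The expected profit is DR-submodular.
\end{theorem}
\begin{proof}
We have $f(\bs\chi_s|\bs m)=p_s^{\bs m(s)+1}\sum_{t:\,s\in\Gamma(t)}r_t(\bs m)-\delta_s$. Both factors of the first term are non-negative and non-increasing in $\bs m$. \qed
\end{proof}

The profit can be negative. Since $f(\bs0)=0$, Theorem~\ref{thm:main} below still gives ratio $1/2$ whenever $f(\bs c)\ge0$.

\section{Algorithm}

Algorithm~\ref{alg} is the algorithm of \cite{gu}. While coordinate $e$ is processed, $\bs x^t$ and $\bs y^t$ denote $\bs x$ and $\bs y$ with that coordinate replaced by $t\in\{0,\dots,\bs B(e)\}$. These vectors stay fixed during the processing of $e$, because no other coordinate moves.

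\begin{algorithm}[htbp]
\caption{Binary search double greedy \cite{gu}}\label{alg}
\begin{algorithmic}[1]
\STATE $\bs x\leftarrow\bs0$, $\bs y\leftarrow\bs B$
\FOR{$e\in E$}
\STATE By binary search, find $u\in\arg\max_t f(\bs x^t)$ and $v\in\arg\max_t f(\bs y^t)$
\WHILE{$\bs x(e)<\bs y(e)$}
\STATE $\sigma\leftarrow\max\{\lfloor(\bs y(e)-\bs x(e))/2\rfloor,1\}$
\STATE $\alpha\leftarrow f(\sigma\bs\chi_e|\bs x)$, $\beta\leftarrow f(-\sigma\bs\chi_e|\bs y)$
\STATE $p\leftarrow1$ if $\beta\le0$; \ $p\leftarrow0$ if $\alpha\le0<\beta$; \ $p\leftarrow\alpha/(\alpha+\beta)$ otherwise
\STATE With probability $p$ raise $\bs x(e)$ by $\sigma$; otherwise lower $\bs y(e)$ by $\sigma$
\ENDWHILE
\STATE If $\bs x(e)\ge u$, set both $\bs x(e)$ and $\bs y(e)$ to $u$ \hfill(first clipping step)
\STATE If $\bs y(e)\le v$, set both $\bs x(e)$ and $\bs y(e)$ to $v$ \hfill(second clipping step)
\ENDFOR
\RETURN $\bs x$
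\end{algorithmic}
\end{algorithm}

\begin{remark}
The thresholds $u$ and $v$ mark where raising $\bs x(e)$, or lowering $\bs y(e)$, starts to lose value. In \cite{gu} the first is printed as $u=b-1$, where $b$ locates the first negative gain $f(\bs\chi_e|\bs x^b)$, and the second symmetrically. The maximizer is $b$, so this is one unit short. Taken literally, for $n=1$ and $(f(0),f(1),f(2))=(0,1,0)$ it gives $u=0$, $v=2$ and an output of value $0$. Line 3 removes the offset and is also defined when no gain is negative. We make no other change, and the proof allows any choice among maximizers.
\end{remark}

For a box $Q=[\bs a,\bs b]$, define
\[
M(Q)=\max_{\bs w\in Q}f(\bs w),\qquad \Phi(Q)=f(\bs a)+f(\bs b)+2M(Q).
\]
We show that $\Phi([\bs x,\bs y])$ never decreases in expectation. The only tool is the effect of a translation on these two quantities.

\begin{lemma}\label{lem:shift}
Let $\bs s=k\bs\chi_e$ with $k\ge0$, and let $Q=[\bs a,\bs b]$ and $Q+\bs s$ lie in $[\bs0,\bs B]$. Then
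\begin{align}
f(\bs s|\bs b)&\le M(Q+\bs s)-M(Q)\le f(\bs s|\bs a),\label{eq:M}\\
4f(\bs s|\bs b)&\le \Phi(Q+\bs s)-\Phi(Q)\le 4f(\bs s|\bs a).\label{eq:Phi}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:dr}, every $\bs w\in Q$ satisfies
\[
f(\bs w)+f(\bs s|\bs b)\le f(\bs w+\bs s)\le f(\bs w)+f(\bs s|\bs a).
\]
Maximizing over $\bs w$ gives \eqref{eq:M}. Adding the instances $\bs w=\bs a$ and $\bs w=\bs b$ to twice \eqref{eq:M} gives \eqref{eq:Phi}. \qed
\end{proof}

\begin{lemma}\label{lem:loop}
Conditioned on all earlier choices, an iteration of the while loop does not decrease $\Phi([\bs x,\bs y])$ in expectation.
\end{lemma}
\begin{proof}
The iteration keeps the upper box $U=[\bs x+\sigma\bs\chi_e,\bs y]$ with probability $p$, and the lower box $L=[\bs x,\bs y-\sigma\bs\chi_e]$ with probability $q=1-p$. Since $U=L+\sigma\bs\chi_e$, inequality \eqref{eq:M} gives
\begin{equation}\label{eq:gap}
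-\beta\le M(U)-M(L)\le\alpha .
\end{equation}
Since $2\sigma\le\bs y(e)-\bs x(e)+1$, the two boxes cover $[\bs x,\bs y]$, so the current maximum is $\max\{M(U),M(L)\}$. By \eqref{eq:gap}, its expected decrease is
\[
\max\{M(U),M(L)\}-pM(U)-qM(L)\le\max\{q\alpha,p\beta\}.
\]
The expected increase of $f(\bs x)+f(\bs y)$ is $p\alpha+q\beta$. Hence that of $\Phi$ is at least
\[
p\alpha+q\beta-2\max\{q\alpha,p\beta\}.
\]
For the three choices of $p$ in line 7, this equals $\alpha$, $\beta$ and $(\alpha-\beta)^2/(\alpha+\beta)$, respectively. Each is non-negative; for the first, \eqref{eq:gap} gives $\alpha\ge-\beta\ge0$. \qed
\end{proof}

\begin{lemma}\label{lem:clip}
A clipping step does not decrease $\Phi([\bs x,\bs y])$.
\end{lemma}
\begin{proof}
Before either step, the current box is $Q_t=[\bs x^t,\bs y^t]$ for some $t$. These boxes are translates of one another along $\bs\chi_e$. By \eqref{eq:Phi} and the choice of $u$ and $v$,
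\begin{align*}
\Phi(Q_u)-\Phi(Q_t)&\ge4\bigl(f(\bs x^u)-f(\bs x^t)\bigr)\ge0 &&\text{if }t\ge u,\\
\Phi(Q_v)-\Phi(Q_t)&\ge4\bigl(f(\bs y^v)-f(\bs y^t)\bigr)\ge0 &&\text{if }t\le v.
\end{align*}
These are the changes made by the first and the second step. \qed
\end{proof}

\begin{theorem}\label{thm:main}
For every DR-submodular $f:[\bs0,\bs B]\to\mathbb R$, Algorithm~\ref{alg} runs in $O(n\log B)$ time and returns $\bs z\in[\bs0,\bs B]$ with
\[
\mathbb E[f(\bs z)]\ge\tfrac12f(\bs{opt})+\tfrac14\bigl(f(\bs0)+f(\bs B)\bigr).
\]
In particular, it is a randomized $1/2$-approximation when $f$ is non-negative.
\end{theorem}
\begin{proof}
By \eqref{eq:dr}, the sequences $f(\bs x^t)$ and $f(\bs y^t)$ have non-increasing differences. Binary search on the sign of the difference therefore finds $u$ and $v$ in $O(\log B)$ time. An iteration of the while loop takes constant time, turns a gap $d\ge2$ into $\lceil d/2\rceil$, and closes a gap of $1$. So each coordinate takes $O(\log B)$ time on every run.

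The first box is $[\bs0,\bs B]$ and the last is $[\bs z,\bs z]$. Lemmas~\ref{lem:loop} and~\ref{lem:clip} give
\[
4\,\mathbb E[f(\bs z)]=\mathbb E\bigl[\Phi([\bs z,\bs z])\bigr]\ge\Phi([\bs0,\bs B])=f(\bs0)+f(\bs B)+2f(\bs{opt}),
\]
which is the claimed bound. \qed
\end{proof}

\section{Conclusions}

The guarantee of binary search double greedy rests on two facts about the candidate boxes: they cover the current box, and one is a translate of the other. The proof also shows that the thresholds and clipping steps are harmless but unnecessary. If lines 3, 10 and 11 are deleted, Theorem~\ref{thm:main} still holds, and its proof needs only inequality \eqref{eq:M} and Lemma~\ref{lem:loop}.

\end{document}
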